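# Estimating a Structural Change in Nonparametric Regression without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonparametric regression whose regression function switches from $\varphi_1$ to $\varphi_2$, while the regressors and errors form an arbitrary stationary ergodic process. In this generality neither function can be estimated consistently. We prove that their difference can, with no smoothness condition and with the change point unknown. For a known change point and Hölder functions, we find the minimax root mean squared error for the difference at the current regressor. Over all stationary processes with error variance at most $\sigma^2$ it is asymptotic to $\pi\sigma/\log n$, whatever the dimension and the smoothness. The estimated difference yields confidence sets for the change point with asymptotically exact coverage and stochastically bounded diameter. Finally, the change point can be located as accurately as by an oracle who knows the whole model, provided that some modulus of continuity of the difference is given. This is impossible over all continuous differences, even for bounded 1-dependent data.

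**Mathematics Subject Classification.** Primary 62G08; Secondary 62G15, 62G20, 62M10.

## 1 Introduction

When the relation between two time series changes, one wants to know when it changed and what the change was. The usual approach fits the relation on each side of a candidate date and compares the fits. Its theory rests on the accuracy of each fit, and so on conditions that limit serial dependence. Such conditions are hard to check and are doubtful for persistent series.

We consider the model

$$
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}\tag{1.1}
$$

where $X_t\in\mathbb R^d$ and $\{X_t,\epsilon_t\}$ is stationary. We call $\delta=\varphi_2-\varphi_1$ the *change function*.

Yang, Li and Zhang (2020) studied (1.1) through a CUSUM statistic built from squared differences of two Nadaraya–Watson estimates. Under polynomial or geometric strong mixing, they obtained a consistent detection rule and a strongly consistent estimator of $k/n$. They also stressed that a comparison of two fits should not need smooth regression functions, and reported good simulation results under long memory. These two observations motivate the present paper.

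For related models, Delgado and Hidalgo (2000) estimated the location and size of a break by kernel methods. Mohr and Selk (2020) located $k$ with error $O_P(1)$ under mixing and smoothness conditions, and left confidence intervals to future work. Ben Hariz, Wylie and Zhang (2007) obtained the same order for a change in distribution under polynomially decaying correlations. For ergodic series, consistent estimators of $k/n$ are known; see Khaleghi and Ryabko (2016) and Ryabko (2019).

Finer results mostly concern independent data. They include Hinkley (1970), the conditional analysis of Cobb (1978), the efficient estimator of Ritov (1990) for shrinking changes, and the confidence sets of Dümbgen (1991) and Hore and Ramdas (2026). Kumar, Xu, Cho and Wang (2024) note that confidence intervals for a change of fixed size remain a challenge under temporal dependence.

There is a basic obstacle to dropping the mixing condition. Building on Adams and Nobel (1998), Nobel (1999) proved that no regression estimator is consistent for all ergodic processes. Positive results need prior information, such as a known Lipschitz constant (Yakowitz, Györfi, Kieffer and Morvai 1999). One would therefore expect $\delta$ to be out of reach.

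We show that it is not. Our contributions are as follows.

- We give a finite-sample bound for a local estimator of $\delta$ under stationarity alone, and prove that its rate and constant are minimax (Theorem 1).
- We construct an estimator of the whole function $\delta$ that is consistent for every ergodic process and all square-integrable $\varphi_1\ne\varphi_2$, with $k$ unknown. No such estimator exists for $\varphi_1$ or $\varphi_2$ (Theorem 2).
- We derive the consequences for $k$. Asymptotically exact confidence sets need no regularity of $\delta$ (Theorem 3). Oracle efficiency holds under any prescribed modulus of regularity and cannot be guaranteed without one (Theorem 4).

Section 2 defines the procedures and Section 3 states the results. Section 4 comments on their use and Section 5 concludes. All proofs are in the appendix.

We use the following notation.

1. $\mu$ is the law of $X_0$ and $\mu_n$ is the empirical law of $X_1,\dots,X_n$. Their $L_2$-norms are $\|\cdot\|_\mu$ and $\|\cdot\|_n$.
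2. $\|Z\|_2=({\sf E}Z^2)^{1/2}$ for a random variable $Z$. Sequence norms are $|\cdot|_1$ and $|\cdot|_2$, and $\mathbf 1_s$ is the unit mass at $s$.
3. $V^s=\{X_t,\ \varphi_1(X_t)+\epsilon_t+\delta(X_t)I(t>s)\}_{t\in\mathbb Z}$ is the trajectory with the change placed at $s$, and $P_s$ is its law. The data are the coordinates $1,\dots,n$ of $V=V^k$.
4. $T$ is the shift, $(Tv)_t=v_{t+1}$. Time intervals consist of integers.

## 2 Preliminary and methodology

For $j\ge1$, let $\mathcal P_j$ partition $\mathbb R^d$ into the dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^d$ and one remaining cell. Let $b_j(f)$ be the $L_2(\mu)$-distance from $f$ to the functions that are constant on each cell. By martingale convergence, $b_j(f)\to0$ for every $f\in L_2(\mu)$.

Fix a sequence $\omega_j\to0$ with $1/j\le\omega_j\le1$, and set

$$
r=\lfloor\sqrt{\log n}\rfloor,\quad K=|\mathcal P_r|,\quad N=\lfloor n/K^2\rfloor,\quad m=\lfloor\log n\rfloor,\quad L=\lfloor\omega_r^{-1/4}\rfloor .
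$$

Then $\log N\sim\log n$, and $K$ grows faster than every power of $\log n$. Quantities left undefined for small $n$, or because an index falls outside the sample, may be set arbitrarily.

**A local estimator.** Put

$$
u_i=\frac{(2i-1)\pi}{2N},\qquad \Lambda_N=\frac1{2N}\sum_{i=1}^N\frac1{\sin u_i},\qquad w_i=\frac{1-u_i/\pi}{N\Lambda_N\sin u_i}.\tag{2.1}
$$

These weights come from the extremal problem for conjugate trigonometric polynomials solved by Szegő (1943). Given a time $s$, let $\dots<\tau_{-1}<\tau_0=s<\tau_1<\cdots$ be the times at which $X_t$ lies in the same cell of $\mathcal P_r$ as $X_s$. Define

$$
d_s=\sum_{i=1}^N w_i\,(Y_{\tau_i}-Y_{\tau_{1-i}}),\qquad \widehat d_s=d_s\,I(\Omega_s),\tag{2.2}
$$

where $\Omega_s=\{\tau_{1-N}\ge1,\ \tau_N\le n\}$. Thus $\widehat d_s$ can be computed from the sample.

This is a difference of two local averages, with two special features. Time is counted in visits to the cell, which preserves stationarity. The weights decay like $1/i$, so all time scales contribute equally. A true change appears at each of about $\log N$ scales, whereas stationary noise must divide a finite variance among them.

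**A pilot date.** Let $\Phi$ be the feature map of the kernel $\exp(-|v-v'|^2/2)$ on $\mathbb R^{d+1}$. It has norm one and is 1-Lipschitz, and ${\sf E}\Phi(Z)$ determines the law of $Z$ (see Gretton et al. 2012). With $\bar\Phi$ the sample mean of $\Phi(V_t)$, set

$$
\widetilde k=\mathop{\arg\max}_{1\le t<n}\Big\|\sum_{s\le t}\{\Phi(V_s)-\bar\Phi\}\Big\|^2,\qquad \kappa=\widetilde k-\zeta,\tag{2.3}
$$

where $\zeta$ is uniform on $\{1,\dots,L\}$ and independent of the process.

**The change function.** Let $D_j$ be the cellwise mean of $Y_t$ on $\mathcal P_j$ after $\widetilde k$, minus the cellwise mean up to $\widetilde k$. Empty means are zero. Let $\Pi_j$ be the $L_2(\mu_n)$-projection onto the functions constant on the cells of $\mathcal P_j$, with $\Pi_0=0$. Define

$$
\bar D_j=\sum_{i=1}^j(D_i-\Pi_{i-1}D_i),\qquad \widehat Q=\frac1m\sum_{s=\kappa-m+1}^{\kappa}\widehat d_s^{\,2},
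$$

$$
\widehat\jmath=\max\{j\le n:\|\bar D_j\|_n^2\le\widehat Q+1/j\},\qquad \widehat\delta=\bar D_{\widehat\jmath},\tag{2.4}
$$

with $\widehat\jmath=1$ if the set is empty. This is a bandwidth rule. It refines the partition as far as an estimate of $\|\delta\|_\mu^2$ allows.

**A confidence set.** We can now insert an artificial change at any earlier time $s$:

$$
\widehat V^s_t=(X_t,\ Y_t+\widehat d_t\,I(t>s)),\qquad t\le\kappa .
$$

This keeps the dependence across the change intact. Calibrating a statistic by its values at other times follows Andrews (2003).

Let $\widehat M_1,\widehat M_2$ be the means of $\Phi(V_t)$ up to and after $\widetilde k$, and put

$$
\widehat h(v)=\big\langle\Phi(v)-\tfrac12(\widehat M_1+\widehat M_2),\ \widehat M_1-\widehat M_2\big\rangle,\qquad G(j)=\max_{0\le l\le n}\sum_{t=1}^{l}\widehat h(V_t)-\sum_{t=1}^{j}\widehat h(V_t).
$$

For $s\in(\kappa-m,\kappa]$, let $\widehat G_s$ be the same deficit at time $s$, computed with the same $\widehat h$ from the block $\{\widehat V^s_t:\kappa-m<t\le\kappa\}$. Let $\widehat F$ be the distribution function of the empirical law of the $\widehat G_s$ convolved with the uniform law on $[0,1]$. With $\alpha\in(0,1)$ and $U$ an independent uniform variable on $[0,1]$, define

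$$
\mathcal C_n=\{1\le j<n:\ \widehat F(G(j)+U)\le1-\alpha\}.\tag{2.5}
$$

**An estimated posterior.** Let $\mathcal F$ be the set of rational polynomials in the arctangents of finitely many scalar coordinates of a trajectory. A *rule* is a pair $(g,f)\in\mathcal F^2$ in which $g$ depends only on $v_0$. Enumerate all rules, repeating $(0,0)$ where necessary, so that both members of rule $e$ satisfy

$$
|f(v)-f(v')|\le e\sum_{|t|\le e}\min(1,|v_t-v'_t|).\tag{2.6}
$$

For an interval $J=(a,a+L]$, rule $e=(g,f)$ gives the probability vector

$$
q^{e,J}_j(v)\ \propto\ \exp\Big\{\sum_{t=a+1}^jg(v_t)+f(T^jv)\Big\},\qquad j\in J.
$$

Its loss on the artificial change at $s$ is

$$
\widehat\ell_s(e)=\frac1L\sum_{J\ni s}|q^{e,J}(\widehat V^s)-\mathbf 1_s|_2^2 .\tag{2.7}
$$

For $e\le L$ this involves only times $t$ with $|t-s|<2L$. We combine the first $L$ rules by exponential weights, as is done in universal prediction (Györfi, Lugosi and Morvai 1999):

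$$
\widehat\lambda^u_e\propto\exp\Big\{-\frac Lm\sum_{i=1}^u\widehat\ell_{\kappa-2L-i}(e)\Big\},\qquad
\widehat p=\frac1m\sum_{u=0}^{m-1}\sum_{e=1}^L\widehat\lambda_e^u\,q^{e,(\kappa,\kappa+L]}(V).\tag{2.8}
$$

Here $\sum_{e\le L}\widehat\lambda^u_e=1$. Let $\widehat k$ be the smallest mode of $\widehat p$.

## 3 Asymptotics

**Assumption 1.** The process $\{X_t,\epsilon_t\}_{t\in\mathbb Z}$ is strictly stationary, ${\sf E}[\epsilon_0|X_0]=0$, ${\sf E}\epsilon_0^2\le\sigma^2<\infty$, and $\varphi_1,\varphi_2\in L_2(\mu)$.

**Assumption 2.** The change point satisfies $0<\liminf k/n\le\limsup k/n<1$.

**Assumption 3.** The process is ergodic and $\|\delta\|_\mu>0$. Neither the process nor the regression functions depend on $n$.

**Assumption 4.** $b_j(\delta)=O(\omega_j)$.

Assumptions 1–3 allow strong mixing at any rate, ARFIMA processes and deterministic dynamics. They require no densities, and the errors may depend on past and future regressors.

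Assumption 4 is used only in Theorem 4(i), and it does not restrict $\varphi_1$. With $\omega_j=1/j$ it covers all Hölder changes with bounded regressors and all polynomial changes with Gaussian regressors. For bounded regressors, any prescribed modulus of continuity is covered by a suitable $\omega_j$.

**Theorem 1.**

(i) *Under Assumption 1, for all $1\le k,s<n$ we have ${\sf P}(\Omega_s^c)\le NKn/\{s(n-s)\}$ and*

$$
\|d_s-\delta(X_s)\|_2\le\frac{\sigma+b_r(\varphi_1)+2\|\delta\|_\mu\log(1+|s-k|)}{\Lambda_N}+2b_r(\delta).\tag{3.1}
$$

(ii) *Fix $\sigma,B>0$ and $\beta\in(0,1]$. Let $\mathcal M$ consist of the models satisfying Assumption 1 in which $X_t\in[0,1]^d$ and $\varphi_1,\varphi_2$ are bounded by $B$ and $\beta$-Hölder with constant $B$. If $k$ is known and satisfies Assumption 2, then*

$$
\inf_{\check d}\ \sup_{\mathcal M}\ {\sf E}\{\check d-\delta(X_k)\}^2=(1+o(1))\frac{\pi^2\sigma^2}{\log^2n},\tag{3.2}
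$$

*where the infimum is over all estimators. The estimator $\widehat d_k$ attains (3.2). The result is unchanged if $\mathcal M$ is restricted to geometrically strongly mixing processes with unspecified mixing constants.*

(iii) *Suppose that $\varphi_1,\varphi_2$ are unrestricted constants and $n=2k$. With the weights (2.1) for $N=k$, the estimator $\sum_iw_i(Y_{k+i}-Y_{k+1-i})$ is exactly minimax for $\delta$ under Assumption 1. Its maximal mean squared error is $\sigma^2/\Lambda_k^2$.*

The estimator $\widehat d_k$ does not use $\sigma$, $B$ or $\beta$. Neither the dimension nor the smoothness enters (3.2). To first order, a nonparametric change is no harder to estimate than a change of level.

The next theorem is our main result. It removes both the smoothness condition and the knowledge of $k$.

**Theorem 2.**

(i) *Under Assumptions 1–3,*

$$
\frac1n\sum_{t=1}^n\{\widehat\delta(X_t)-\delta(X_t)\}^2\to0\quad\text{in probability}.
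$$

*If $\mu$ is known and replaces $\mu_n$ in the construction, then $\|\widehat\delta-\delta\|_\mu\to0$ in probability.*

(ii) *In neither norm is any estimator of $\varphi_1$, or of $\varphi_2$, consistent for all these models. This remains true when $\mu$ is uniform on $[0,1]$, $Y_t$ is bounded, and $k$ and $\delta$ are known.*

Part (ii) is a version of Nobel's theorem, which we prove in the form needed for this comparison. It also shows that the difference of two regression functions cannot be estimated from two independent ergodic samples. Part (i) is possible because one stationary process runs through the change.

**Theorem 3.** *Under Assumptions 1–3, ${\sf P}(k\in\mathcal C_n)\to1-\alpha$ and $\max_{j\in\mathcal C_n}|j-k|=O_P(1)$, where an empty maximum is zero.*

To discuss efficiency, consider an oracle who knows everything except $k$ and sees the whole trajectory. Under a flat prior, the oracle's posterior is

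$$
p_j=\frac{dP_j}{d\nu}(V),\qquad \nu=\sum_{j\in\mathbb Z}P_j .
$$

Lemma 4 shows that $p$ is well defined. Put $\Gamma={\sf E}\max_jp_j$, which does not depend on $k$. Let $\bar{\sf P}_n$ denote probability when $k$ is uniform on $[n/3,2n/3]$. The same lemma gives

$$
\sup_{\check k}\bar{\sf P}_n(\check k=k)\le\Gamma+o(1),\tag{3.3}
$$

even when $\check k$ may depend on the model. We call $\check k$ *efficient* at a model if ${\sf P}(\check k=k)\to\Gamma$ for every sequence $k$ satisfying Assumption 2.

**Theorem 4.**

(i) *Under Assumptions 1–4, ${\sf E}|\widehat p-p|_1\to0$ and $\widehat k$ is efficient. The randomized highest-probability set of $\widehat p$-mass $1-\alpha$ contains $k$ with probability tending to $1-\alpha$.*

(ii) *No estimator is efficient at all models satisfying Assumptions 1 and 3 in which $X_t\in[0,1]$, $\varphi_1$ and $\varphi_2$ are continuous, and $\{X_t,\epsilon_t\}$ is bounded and 1-dependent.*

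Thus efficiency needs no mixing once some regularity of $\delta$ is given, and even 1-dependence cannot replace that regularity.

## 4 Practicalities

The bound (3.1) holds, with the same proof, for any finite partition and any $N$. It can therefore be used at moderate sample sizes. For a change of level with 500 observations on each side, $\Lambda_{500}\approx2.46$, so the worst root mean squared error over all stationary errors is about $0.41\sigma$. For the difference of the two sample means it is

$$
\sigma\sup_u\frac{2\sin^2(Nu)}{N|\sin u|}\approx1.45\sigma,
$$

and this does not tend to zero with $N$.

The sequences $r$, $m$ and $L$ were chosen to work for every ergodic process, and they grow very slowly. Theorems 2–4 establish what is attainable. We make no claim about the finite-sample performance of those procedures.

## 5 Conclusion and discussion

In model (1.1) the change function can be estimated under ergodicity alone, although the two regression functions cannot. We have found the sharp worst-case accuracy of its local estimation. We have also used it to obtain asymptotically exact confidence sets for the change point and, under a prescribed modulus, an efficient estimator.

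The results have three limits. When $k$ is unknown we assume that a change exists, and our convergence is in probability, so the almost sure detection rule of Yang, Li and Zhang (2020) is not superseded. Stationarity of the regressors excludes lagged responses. The example in Theorem 4(ii) has tied regressors and singular errors, and we do not know whether density conditions can replace Assumption 4.

## Appendix: Proofs

We first give five lemmas. The first contains the form of Szegő's extremal result that we need.

**Lemma 1.**

(i) *We have $0<w_i\le1/(i\Lambda_N)$, $\sum_iw_i=1$ and $\Lambda_N=\pi^{-1}\log N+O(1)$.*

(ii) *Every square-integrable stationary sequence satisfies $\|\sum_iw_i(Z_i-Z_{1-i})\|_2\le\|Z_0\|_2/\Lambda_N$.*

(iii) *The numbers $c_l=(2N\Lambda_N\sin u_l)^{-1}$ sum to one, and*

$$
\Lambda_N\sum_{l=1}^Nc_l\sin\{(2t-1)u_l\}=\tfrac12\,{\rm sgn}(2t-1),\qquad 1-N\le t\le N .
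$$

**Proof of Lemma 1.** (i) Use, in turn, the inequality $\sin u\ge u(1-u/\pi)$, the symmetry $u_{N+1-i}=\pi-u_i$, and the boundedness of $1/\sin u-1/u-1/(\pi-u)$ on $(0,\pi)$.

(ii) Let $F(u)=\sum_{|j|<2N}(1-|j|/2N)\cos(ju)\ge0$ be the Fejér kernel. The $2N$ points $\pm u_l$ are equally spaced on the circle, so $\sum_l\{F(u-u_l)+F(u+u_l)\}=2N$. For $0<j<2N$,

$$
\sum_{l=1}^N\sin(ju_l)=\frac{\sin^2(j\pi/2)}{\sin(j\pi/2N)}.
$$

Expanding $F$ therefore gives

$$
\frac1{2N}\sum_{l=1}^N\{F(u-u_l)-F(u+u_l)\}=2\Lambda_N\sum_{i=1}^Nw_i\sin\{(2i-1)u\}.
$$

The left side lies in $[-1,1]$. The transfer function of our filter at frequency $2u$ has modulus $|2\sum_iw_i\sin\{(2i-1)u\}|\le1/\Lambda_N$. The spectral representation gives the claim.

(iii) For $1\le t\le N$, sum the identity $\sin\{(2t-1)u\}/\sin u=1+2\sum_{j=1}^{t-1}\cos(2ju)$ over $u=u_1,\dots,u_N$. The cosine sums vanish, leaving $N$. The case $t\le0$ follows by oddness. □

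**Lemma 2** (Kakutani 1943; Kac 1947). *Let $\xi_t=(X_t,\epsilon_t)$ be stationary. All visit times $\tau_i$ are almost surely finite. For each $i$, the sequence $\{\xi_{\tau_i+t}\}_t$ has the same law as $\{\xi_{s+t}\}_t$. Moreover ${\sf E}(\tau_{i+1}-\tau_i)\le K$.*

This is the invariance of the first-return map, together with Kac's bound ${\sf E}[(\tau_1-s)I(X_s\in A)]\le1$, summed over the $K$ cells $A$. Neither needs ergodicity. In particular, $\{\xi_{\tau_i}\}_i$ is stationary with the same marginal law as $\xi_0$. Markov's inequality gives

$$
{\sf P}(\Omega_s^c)\le NK\{1/s+1/(n-s)\}.\tag{A.1}
$$

In Lemmas 3–5, Assumptions 1–3 hold. Write $V^-$ and $V^+$ for an observation before and after the change. Their laws differ because their regression functions differ.

**Lemma 3.** *We have $\widetilde k-k=O_P(1)$. Replacing $\kappa$ by $k-\zeta$, and $\widehat d_s$ by $d_s$ for $\kappa-2m\le s\le\kappa$, changes the joint law of these quantities and $V$ by $o(1)$ in total variation.*

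We call the procedures after this replacement *idealized*. The lemma holds for every sequence $k$ satisfying Assumption 2, and hence uniformly over $k\in[n/3,2n/3]$.

**Proof of Lemma 3.** Let $M_1={\sf E}\Phi(V^-)$, $M_2={\sf E}\Phi(V^+)$ and $\Delta=(1-k/n)(M_1-M_2)$. The norm of $\Delta$ is bounded away from zero.

Fix $\eta>0$. By the ergodic theorem there is a finite random $R$, with law free of $n$ and $k$, such that for all $i\ge R$ the means of $\Phi(V_t)$ over $(k-i,k]$ and $(k,k+i]$ are within $\eta$ of $M_1$ and $M_2$, respectively.

Let $C(t)$ be the sum in (2.3). If $R\le\min(k,n-k)$ and $0\le t\le k-R$, then

$$
\Big\|\frac{C(k)-C(t)}{k-t}-\Delta\Big\|\le2\eta,\qquad\Big\|\frac{C(k)+C(t)}{k+t}-\Delta\Big\|\le6\eta .
$$

The second bound follows from the first, applied at $t$ and at $0$. For small $\eta$ the two vectors have a positive inner product, so $\|C(k)\|>\|C(t)\|$. Since $C(n)=0$, the case $t\ge k+R$ is symmetric. This proves tightness.

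Replacing $\kappa$ costs at most ${\sf E}\min(1,|\widetilde k-k|/L)\to0$. By (A.1), replacing the $\widehat d_s$ then costs $O(m/K)\to0$. □

**Lemma 4.**

(i) *The measure $\nu$ is $\sigma$-finite, $\sum_jp_j=1$ almost everywhere, and we may take $p_j=p_0\circ T^j$.*

(ii) *For every interval $B$ and every measurable $H$ with values in $[0,2]$,*

$$
\Big|\frac1{|B|}\sum_{k\in B}{\sf E}_k\Big[H(V,k)-\sum_jp_jH(V,j)\Big]\Big|\le2\,{\sf E}_0\sum_jp_j\min\Big(1,\frac{|j|}{|B|}\Big),
$$

*where ${\sf E}_k$ refers to $P_k$. The right side tends to zero as $|B|\to\infty$.*

(iii) *If $H_n$ takes values in $[0,2]$ and $H_n(T^iv,a-i,j-i)=H_n(v,a,j)$ for all $i$, then*

$$
{\sf E}H_n(V,\kappa,k)={\sf E}\sum_jp_jH_n(V,\kappa,j)+o(1).
$$

Taking $H(v,j)={\sf P}(\check k=j\mid V=v)$ in (ii) proves (3.3).

**Proof of Lemma 4.** (i) Moments determine a law on a compact set, so some $g\in\mathcal F$ satisfies ${\sf E}g(V^-)>0>{\sf E}g(V^+)$. Define $S_0=0$ and $S_j-S_{j-1}=g(v_j)$. By the ergodic theorem, $S_j$ tends linearly to $-\infty$ in both directions, $\nu$-almost everywhere. Hence

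$$
q_j=e^{S_j}\Big/\sum_ie^{S_i}\tag{A.2}
$$

is positive and satisfies $q_j=q_0\circ T^j$. Since $T^j$ maps $P_j$ to $P_0$, we get $\int q_0\,d\nu=\sum_j{\sf E}_0q_{-j}=1$. Thus $\nu$ is $\sigma$-finite. The other claims follow from its definition and its shift invariance.

(ii) The sum over $k$ equals $\int\sum_{k\in B}\sum_jp_kp_j\{H(v,k)-H(v,j)\}\,d\nu$. The terms with $j\in B$ cancel. The rest is at most $2\sum_{k\in B}{\sf E}_k\sum_{j\notin B}p_j$ in absolute value. Shifting each $k$ to zero gives the bound.

(iii) With $\kappa$ replaced by $k-\zeta$, the difference of the two expectations is a number $\gamma_n$ that does not depend on $k$. By Lemma 3, the actual difference is $\gamma_n+o(1)$, both along the given sequence and uniformly on $B=[n/3,2n/3]$. Applying (ii) to $H(v,j)={\sf E}_\zeta H_n(v,\widetilde k(v)-\zeta,j)$ shows that $\gamma_n\to0$. □

Let $\ell_s(e)$ be the loss (2.7) with $V^s$ in place of $\widehat V^s$. Put $R^*={\sf E}_0|p-\mathbf 1_0|_2^2$. We use two elementary facts.

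- The map $q\mapsto|q-\mathbf 1_s|_2^2$ is 2-Lipschitz in $|\cdot|_1$ on probability vectors.
- Changing each exponent by at most $\eta$ changes a normalized vector of exponentials by at most $2\eta$ in $|\cdot|_1$.

**Lemma 5.** $\inf_e\limsup_{L\to\infty}{\sf E}\ell_0(e)\le R^*$.

**Proof of Lemma 5.** Take $g$ and $q$ from (A.2). For bounded $f$, let $q^f$ be the probability vector on $\mathbb Z$ proportional to $q_j\exp f(T^jv)$.

Let $f_M$ be $\log(p_0/q_0)$ clipped to $[-M,M]$. Then $q_j\exp f_M(T^jv)$ lies between $q_j$ and $p_j$, and tends to $p_j$ as $M\to\infty$. Dominated convergence gives ${\sf E}_0|q^{f_M}-p|_1\to0$.

Fix $M$ and consider the finite measure $\sum_j2^{-|j|}P_j$, whose null sets are shift invariant. By Lusin's theorem and the Stone–Weierstrass theorem, $f_M$ is an almost everywhere limit of functions $f\in\mathcal F$ bounded by $M+1$. Along this sequence ${\sf E}_0|q^f-q^{f_M}|_1\to0$, by domination with $e^{M+1}q_j$.

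Hence for each $\eta>0$ some rule $e=(g,f)$ has ${\sf E}_0|q^f-p|_1<\eta$. Now $q^{e,J}$ is $q^f$ conditioned on $J$, so $|q^{e,J}-q^f|_1=2\sum_{j\notin J}q^f_j$. The average of this quantity over $J\ni0$ tends to zero as $L\to\infty$. Thus $\limsup{\sf E}\ell_0(e)\le R^*+2\eta$. □

### Proof of Theorem 1

(i) The probability bound is (A.1). Let $\bar\varphi_1$ be the cellwise $\mu$-mean of $\varphi_1$, and put $Z_i=\epsilon_{\tau_i}+(\varphi_1-\bar\varphi_1)(X_{\tau_i})$. Since $\bar\varphi_1$ is constant along the visits,

$$
d_s-\delta(X_s)=\sum_iw_i(Z_i-Z_{1-i})+\sum_iw_i\{\delta(X_{\tau_i})-\delta(X_s)\}+R_s,
$$

where $R_s$ collects the terms with $I(\tau_i>k)\ne I(i\ge1)$.

By Lemmas 1 and 2, the first sum has norm at most $\{\sigma+b_r(\varphi_1)\}/\Lambda_N$. The points $X_{\tau_i}$ and $X_s$ share a cell and both have law $\mu$, so the second sum has norm at most $2b_r(\delta)$. Only the first $|s-k|$ weights on one side can occur in $R_s$. Hence

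$$
\|R_s\|_2\le\|\delta\|_\mu\sum_{i\le|s-k|}\frac1{i\Lambda_N}\le\frac{2\|\delta\|_\mu\log(1+|s-k|)}{\Lambda_N}.
$$

(ii) On $\mathcal M$, both $b_r(\varphi_1)$ and $b_r(\delta)$ are uniformly $O(2^{-r\beta})=o(1/\log n)$. The event $\Omega_k^c$ contributes $O(B^2/K)=o(1/\log^2n)$ to the risk. So (3.1) gives the upper bound.

For the lower bound, use Lemma 1(iii) with $N=n$. Let $\xi_l,\xi_l'$ be independent standard normal variables, and set

$$
\epsilon_{k+t}=\sigma\sum_{l=1}^N\sqrt{c_l}\,\big[\xi_l\sin\{(2t-1)u_l\}+\xi_l'\cos\{(2t-1)u_l\}\big].
$$

This is a stationary Gaussian process with variance $\sigma^2$. Take i.i.d. regressors independent of it, and $\varphi_2=-\varphi_1\equiv\vartheta/2$ with $|\vartheta|\le2B$.

By Lemma 1(iii), the responses are fixed functions of the $\xi'_l$ and of the variables

$$
\xi_l+\vartheta\Lambda_N\sqrt{c_l}/\sigma,\qquad l=1,\dots,N .
$$

These form a Gaussian shift experiment with Fisher information $\Lambda_N^2/\sigma^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the reciprocal of the sum of the model and prior informations. With the squared cosine prior on $[-2B,2B]$, this is

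$$
\{\Lambda_n^2/\sigma^2+\pi^2/(4B^2)\}^{-1}\sim\pi^2\sigma^2/\log^2n .
$$

To obtain mixing, redraw $(\xi,\xi')$ at each time with probability $\rho$. The errors remain stationary, with mixing coefficients at most $(1-\rho)^t$. The law of the sample changes by at most $n\rho$ in total variation. Estimators may be clipped to $[-2B,2B]$, so letting $\rho\to0$ for each $n$ gives the same bound.

(iii) Lemma 1(ii) gives the upper bound. For the lower bound, use the same Gaussian experiment with $N=k$ and $\vartheta\in\mathbb R$. Its minimax risk is $\sigma^2/\Lambda_k^2$. □

For later use, (3.1) gives

$$
\max_{|s-k|\le3m}\|d_s-\delta(X_s)\|_2\le\varepsilon_n:=2b_r(\delta)+O\Big(\frac{\log\log n}{\log n}\Big)\to0 .\tag{A.3}
$$

### Proof of Theorem 2

(i) Let $Q=\|\delta\|_\mu^2$. For the idealized procedure, condition on $\zeta$ and apply (A.3) and the ergodic theorem. This shows that $\widehat Q\to Q$ in probability. By Lemma 3 the same holds for the actual procedure.

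Let $\delta_j$ be the cellwise $\mu$-mean of $\delta$ on $\mathcal P_j$, with $\delta_0=0$. Put $Q_j=\|\delta_j\|_\mu^2$, so that $Q_j\uparrow Q$.

Fix $j$. By ergodicity and Lemma 3, on each cell of positive measure we have $D_i\to\delta_i$ and $\Pi_{i-1}D_i\to\delta_{i-1}$ in probability for $i\le j$. The other cells almost surely contain no data. Therefore, in probability,

$$
\|\bar D_j\|_n^2\to Q_j,\qquad\|\bar D_j-\delta\|_n^2\to Q-Q_j .
$$

Since $Q_j<Q+1/j$, we have $\widehat\jmath\ge j$ with probability tending to one. The summands defining $\bar D_{\widehat\jmath}$ are orthogonal in $L_2(\mu_n)$. On this event, therefore,

$$
\|\widehat\delta-\bar D_j\|_n^2=\|\widehat\delta\|_n^2-\|\bar D_j\|_n^2\le Q+1/j-Q_j+o_P(1).
$$

Hence $\|\widehat\delta-\delta\|_n\le2(Q-Q_j+1/j)^{1/2}+o_P(1)$, and we let $j\to\infty$. The proof with $\mu$ in place of $\mu_n$ is identical.

(ii) Let $B_t$ be independent fair bits and $Y_t=B_t+I(t>k)$. As $\delta\equiv1$, it suffices to treat $\varphi_1$. The binary expansion of $X_t$ consists of consecutive blocks, the $j$th being

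$$
\big(W_{j,t},\ B_t\oplus\chi_{j,t}(W_{j,t})\big),
$$

where $\oplus$ is addition modulo 2. The $W_{j,t}$ are i.i.d. uniform on $\{0,1\}^{l_j}$. The key $\chi_{j,t}$ is a uniformly distributed function from $\{0,1\}^{l_j}$ to $\{0,1\}$, redrawn at each time with probability $\rho_j>0$. These ingredients are independent and each is mixing, so the resulting model $A_\infty$ is ergodic. In it, $X_t$ is uniform and independent of $B_t$, so $\varphi_1\equiv1/2$.

Define $A_j(\chi)$ by keeping the first $j-1$ blocks, freezing the $j$th key at $\chi$, and making all later digits independent fair bits. This model is also ergodic with uniform $X_t$. Now $B_t$ is a function of $X_t$, so $|\varphi_1-1/2|\equiv1/2$.

Suppose that $\check\varphi$ is always consistent in one of the two norms. Start with $l_1=1$ and $n_0=0$. At stage $j$, choose $n_j>n_{j-1}$ so that $\|\check\varphi-1/2\|>1/4$ with probability at least $3/4$ at sample size $n_j$, under each of the finitely many models $A_j(\chi)$. Then take $\rho_j=1/(4n_j)$, and choose $l_{j+1}$ with $n_j^22^{-l_{j+1}}\le2^{-j-3}$.

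Consider a sample of size $n_j$ from $A_\infty$. The $j$th key is redrawn with probability at most $1/4$. The probability that some word $W_{i,t}$ repeats at a level $i>j$ is at most $1/8$. Given distinct words, the corresponding key values are independent fair bits. So the sample is within $3/8$ in total variation of a mixture of the models $A_j(\chi)$.

Thus, under $A_\infty$, $\|\check\varphi-1/2\|>1/4$ with probability at least $3/8$ at every $n_j$. This contradicts consistency. □

### Proof of Theorem 3

We work with the idealized procedure, so the block $(\kappa-m,\kappa]$ precedes the change. Define $h$ as $\widehat h$ with $M_1,M_2$ in place of their estimates. Then $\|\widehat h-h\|_\infty\to0$ in probability, and $|\widehat h(v)-\widehat h(v')|\le4\min(1,|v-v'|)$. Also

$$
{\sf E}h(V^-)=-{\sf E}h(V^+)=c:=\|M_1-M_2\|^2/2>0 .
$$

Let $S^s_s=0$ and $S^s_l-S^s_{l-1}=h(V^s_l)$. The ergodic theorem gives $S^s_l/|l-s|\to-c$ almost surely as $|l|\to\infty$. For $0<5\eta<c$ and an integer $R$, put

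$$
G_s=\sup_lS_l^s,\qquad G_s^-=\max_{|l-s|\le R}(S^s_l-5\eta|l-s|),\qquad G_s^+=\sup_l(S^s_l+5\eta|l-s|).
$$

These sequences are finite, stationary and ergodic. Because of the negative drift, $G_s^\pm\to G_s$ almost surely as $\eta\to0$ and $R\to\infty$.

Let $z_t=\min(1,|d_t-\delta(X_t)|)$. Call a time $s$ in the block *bad* if the mean of $z_t$ over some interval $(s,l]$ with $l\le\kappa$ exceeds $\eta$. Choosing such intervals greedily from left to right shows that there are at most $\eta^{-1}\sum_{t=\kappa-m+1}^\kappa z_t$ bad times. This is $o_P(m)$ by (A.3).

Suppose that $\|\widehat h-h\|_\infty\le\eta$. If $s$ is not bad and is farther than $R$ from the ends of the block, then $G_s^-\le\widehat G_s\le G_s^+$. Apply the ergodic theorem, and then let $\eta\to0$ and $R\to\infty$. We obtain

$$
\widehat F(x)\to F(x):={\sf P}(G_0+U\le x)\quad\text{in probability}.
$$

The convergence is uniform in $x$ because $F$ is continuous.

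The same sandwich gives $G(k)-G_k\to0$ in probability. Hence $\widehat F(G(k)+U)$ converges in law to $F(G_0+U)$, which is uniform. This proves the coverage statement.

Choose $x_0$ with $F(x_0)>1-\alpha$. With probability tending to one, every $j\in\mathcal C_n$ has $G(j)\le x_0$. On the other hand, $G(j)\ge-S^k_j-\|\widehat h-h\|_\infty|j-k|$. When $\|\widehat h-h\|_\infty\le c/4$, this is at least $c|j-k|/2$ beyond a tight distance from $k$. The second statement follows. □

### Proof of Theorem 4

(i) We again use the idealized procedure. Define comparison weights

$$
\lambda_e^u\propto\exp\Big\{-\frac Lm\sum_{i=1}^u\ell_{k-i}(e)\Big\},\qquad e\le L .
$$

By (2.6) and the two facts stated before Lemma 5,

$$
|\widehat\ell_s(e)-\ell_s(e)|\le8L\sum_{|t-s|<2L}z_t,\qquad e\le L,\quad s\le\kappa-2L .
$$

The index sets $\{\kappa-2L-i\}_{i\le u}$ and $\{k-i\}_{i\le u}$ are translates by at most $3L$, and the losses lie in $[0,2]$. So (A.3) gives

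$$
{\sf E}\max_{u<m}|\widehat\lambda^u-\lambda^u|_1=O(L^3\varepsilon_n+L^2/m)\to0.\tag{A.4}
$$

Here we used Assumption 4, which gives $\varepsilon_n=O(\omega_r)=O(L^{-4})$, and the bound $L\le(\log n)^{1/8}$.

For $L$ experts with losses in $[0,2]$, exponential weighting with rate $\eta$ has regret at most $\eta^{-1}\log L+m\eta/2$ over $m$ rounds (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). The loss vectors $\ell_s$ form a stationary sequence. Hence ${\sf E}\sum_e\lambda^u_e\ell_k(e)$ equals the expected loss in round $u+1$ of this algorithm, run on $\ell_1,\dots,\ell_m$ with $\eta=L/m$. It follows that

$$
\frac1m\sum_{u=0}^{m-1}{\sf E}\sum_e\lambda_e^u\ell_k(e)\le\min_{e\le L}{\sf E}\ell_0(e)+\frac{\log L}L+\frac L{2m}.
$$

The interval $(\kappa,\kappa+L]$ is uniform among those containing $k$, and is independent of the process. Convexity, (A.4) and Lemma 5 now give

$$
{\sf E}|\widehat p-\mathbf 1_k|_2^2\le R^*+o(1).\tag{A.5}
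$$

When computed with $d_s$, the vector $\widehat p$ is a shift-equivariant function of $(V,\kappa)$. Apply Lemma 4(iii) to $|\widehat p-\mathbf 1_j|_2^2$ and to $|p-\mathbf 1_j|_2^2$, and subtract. Since

$$
\sum_jp_j\big(|\widehat p-\mathbf 1_j|_2^2-|p-\mathbf 1_j|_2^2\big)=|\widehat p-p|_2^2,
$$

(A.5) implies ${\sf E}|\widehat p-p|_2^2\to0$. For every $R$,

$$
|\widehat p-p|_1=2\sum_j(p_j-\widehat p_j)_+\le2\sqrt{2R+1}\,|\widehat p-p|_2+2\sum_{|j-k|>R}p_j .
$$

Letting $n\to\infty$ and then $R\to\infty$ gives ${\sf E}|\widehat p-p|_1\to0$.

Lemma 4(iii) applied to $I(\widehat k=j)$ gives ${\sf P}(\widehat k=k)={\sf E}p_{\widehat k}+o(1)\to\Gamma$. Finally, let $\phi_j$ be the inclusion probabilities of the highest-probability set, equal on ties, so that $\sum_j\widehat p_j\phi_j=1-\alpha$. The same lemma gives ${\sf E}\phi_k={\sf E}\sum_jp_j\phi_j+o(1)\to1-\alpha$.

(ii) The notation in this part is local. We build models that look alike on each side of the change but call for different decisions at the change.

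*Step 1: the models.* Identify the Cantor set with $\{0,1\}^{\mathbb N}$ and let $\mu$ be the fair-coin measure on it. Put $a_j=4^{j+1}$ and $c_j=\prod_{i\le j}(4a_i)^{-1}$. Take the following independent variables:

- $\Xi_t$ with law $\mu$;
- $\xi_{j,t}$ uniform on $\{0,\dots,a_j-1\}$;
- fair bits $B_t$ and $B_{j,t}$;
- bits $Z_t$ with ${\sf P}(Z_t=0)=3/5$.

Set

$$
X_t=\Xi_{t+B_t},\qquad C_t=Z_t+I(t>k),\qquad Y_t=C_t+\sum_{j\ge1}c_jH_{j,t}.
$$

Each level $j$ is of one of three kinds:

$$
H_{j,t}=B_{j,t}+\begin{cases}\xi_{j,t+B_t}&\text{(plain)},\\ \xi_{j,t+B_t}+I(t>k)&\text{(shifted)},\\ \chi_j(X_t)+a_jI\{\chi_j(X_t)=0,\ t>k\}&\text{(coded)}.\end{cases}
$$

A code $\chi_j$ takes values in $\{0,\dots,a_j-1\}$ and depends on finitely many digits.

After centering the errors, every such model has the form (1.1) with bounded 1-dependent $\{X_t,\epsilon_t\}$ and $\delta\ge1$. The regression functions are continuous on the Cantor set and extend continuously to $[0,1]$. By the choice of $c_j$, the values $C_t$ and $H_{j,t}$ can be read from $Y_t$.

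Suppose that $\check k$ is efficient at all these models. We will choose increasing sequences of levels $j_i$, with $j_1=1$, of sample sizes $n_i$, and of lengths $l_i$. The code $\chi_{j_i}$ depends on the first $l_i$ digits. In model $A_i$, the levels $j_1,\dots,j_{i-1}$ are coded, level $j_i$ is shifted, and the rest are plain. In model $A_\infty$, all levels $j_i$ are coded and the rest are plain.

*Step 2: the decision forced by $A_i$.* Let $E^i_t$ be the event that

- $(C_t,\dots,C_{t+3})=(0,1,1,2)$ and $X_{t+1}=X_{t+2}$;
- $(H_{j_i,t+1},H_{j_i,t+2})=(u,u+1)$ for some $1\le u<a_{j_i}$;
- $\chi_{j_h}(X_{t+1})\ne0$ for all $h<i$.

It implies $k\in\{t,t+1,t+2\}$ and occurs for at most one $t$. On this event, almost surely, the times $t+1$ and $t+2$ share an index of $\Xi$ and $\xi$ that no other time uses.

For the three possible values of $k$, the variables $C_{t+1},C_{t+2}$ give likelihoods in the ratio $9:6:4$. The shifted level gives $1:2:1$, and the other levels give $1:1:1$. So under $A_i$, the measures $P_t,P_{t+1},P_{t+2}$ restricted to $E^i_t$ are in the ratio $9:12:4$.

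Replacing $\check k$ by $t+1$ on each $E^i_t$ therefore raises $\bar{\sf P}_n(\check k=k)$ by at least

$$
\tfrac13\bar{\sf P}_n(E^i_k,\ \check k\ne k+1)-O(1/n).
$$

By efficiency and (3.3), this probability tends to zero. Choose $n_i$ so that it is at most $1/i$ for all of the finitely many choices of the earlier codes. Then choose $l_i$ and $j_{i+1}$ with $n_i^22^{-l_i}\le1/i$ and $2n_i/a_{j_{i+1}}\le1/i$.

*Step 3: the same decision is made under $A_\infty$.* Draw all values of all codes independently and uniformly, and take $n=n_i$. Except with probability $1/i$, distinct observed regressors differ in their first $l_i$ digits. Their code values at the levels $j_i,j_{i+1},\dots$ are then independent and uniform.

If $\chi$ is uniform on $\{0,\dots,a-1\}$, then $\chi+aI(\chi=0)$ and $\chi+1$ have the same law. So level $j_i$ can be coupled to agree with a shifted level whenever no regressor is shared across the change. That condition holds on $E_k^i$. The later coded levels can be coupled to agree with plain levels unless one of their observed code values is zero, which has probability at most $1/i$.

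Averaged over the codes, $A_\infty$ therefore satisfies

$$
\bar{\sf P}_{n_i}(E_k^i,\ \check k\ne k+1)\le3/i .
$$

Let $\widetilde E_t^i$ be $E_t^i$ with the further condition that $\chi_{j_h}(X_{t+1})\ne0$ for all $h$. The averaged probability of $\widetilde E^i_k$ is

$$
\gamma=(3/5)^3(2/5)\,4^{-2}\prod_h(1-1/a_{j_h})>0,
$$

which does not depend on $i$. Hence, averaged over the codes,

$$
\bar{\sf P}_{n_i}(\widetilde E_k^i,\ \check k=k+1)\ge\gamma-3/i.\tag{A.6}
$$

*Step 4: this decision is not optimal under $A_\infty$.* Fix all the codes. On $\widetilde E^i_t$, no level distinguishes the three candidate dates, so $P_t,P_{t+1},P_{t+2}$ are in the ratio $9:6:4$. Replacing the answer $t+1$ by $t$ on each $\widetilde E^i_t$ raises the success probability by at least

$$
\tfrac13\bar{\sf P}_{n_i}(\widetilde E_k^i,\ \check k=k+1)-O(1/n_i).
$$

By efficiency and (3.3), this probability tends to zero as $i\to\infty$, for every choice of the codes. Dominated convergence now contradicts (A.6). □

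## References

Adams TM, Nobel AB (1998) On density estimation from ergodic processes. *Ann Probab* 26:794–804.

Andrews DWK (2003) End-of-sample instability tests. *Econometrica* 71:1661–1694.

Ben Hariz S, Wylie JJ, Zhang Q (2007) Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann Statist* 35:1802–1826.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Cobb GW (1978) The problem of the Nile: conditional solution to a changepoint problem. *Biometrika* 65:243–251.

Delgado MA, Hidalgo J (2000) Nonparametric inference on structural breaks. *J Econometrics* 96:113–144.

Dümbgen L (1991) The asymptotic behavior of some nonparametric change-point estimators. *Ann Statist* 19:1471–1495.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

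Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. *J Mach Learn Res* 13:723–773.

Györfi L, Lugosi G, Morvai G (1999) A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans Inform Theory* 45:2642–2650.

Hinkley DV (1970) Inference about the change-point in a sequence of random variables. *Biometrika* 57:1–17.

Hore R, Ramdas A (2026) Conformal changepoint localization. arXiv:2602.06267.

Kac M (1947) On the notion of recurrence in discrete stochastic processes. *Bull Amer Math Soc* 53:1002–1010.

Kakutani S (1943) Induced measure preserving transformations. *Proc Imp Acad Tokyo* 19:635–641.

Khaleghi A, Ryabko D (2016) Nonparametric multiple change point estimation in highly dependent time series. *Theoret Comput Sci* 620:119–133.

Kumar S, Xu H, Cho H, Wang D (2024) Estimation and inference for change points in functional regression time series. arXiv:2405.05459.

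Mohr M, Selk L (2020) Estimating change points in nonparametric time series regression models. *Statist Papers* 61. arXiv:1909.07178.

Nobel AB (1999) Limits to classification and regression estimation from ergodic processes. *Ann Statist* 27:262–273.

Ritov Y (1990) Asymptotic efficient estimation of the change point with unknown distributions. *Ann Statist* 18:1829–1839.

Ryabko D (2019) *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer. arXiv:1904.00173.

Szegő G (1943) On conjugate trigonometric polynomials. *Amer J Math* 65:532–536.

Yakowitz S, Györfi L, Kieffer J, Morvai G (1999) Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J Multivariate Anal* 71:24–41.

Yang Q, Li Y-N, Zhang Y (2020) Change point detection for nonparametric regression under strongly mixing process. *Statist Papers* 61. arXiv:1910.14330.
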